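# Stochastic Scale Invariant Power Iteration Can Lose Its Speed-up Below Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic scale invariant power iteration (S-SCI-PI) was designed by Kim, Kim and Klabjan to decouple the sample size $n$ from the eigen-gap $\gamma$, but its guarantee is local. On a class of perturbed diagonal eigenvector problems, we show that the decoupling extends to a random start exactly when the degree $p$ of scale invariance is at least one. For $p\ge1$ and noise level $\sigma$, $\tilde O(n+\gamma^{-1}+\sigma^2\gamma^{-2})$ component gradients suffice. For $0\le p<1$, large $n$ and $1/n\le\gamma\le1/4$, we construct a problem of dimension polynomial in $n$ with $\sigma=O(n^{-2})$. From most initial points, every fixed choice of step size, batch size and epoch length needs $\Omega(n/\gamma)$ gradients on it. This is the cost of the full-batch method, up to a logarithm. For each fixed parameter choice, we also give a KL-divergence nonnegative matrix factorization subproblem that needs $\Omega(n/(\gamma\log n))$ gradients with probability at least $0.95$, from the uniform start, in exact arithmetic and without thresholding. Capping one coefficient of the algorithm restores the upper bound on the class for every $p\ge0$.

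## 1 Introduction

A finite-sum scale invariant problem is

$$\max\ f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{subject to}\quad x\in\mathbb R^d,\ \|x\|=1. \tag{1}$$

It has degree $p>0$ if $f_i(cx)=|c|^pf_i(x)$, and degree $p=0$ if $f_i(cx)=f_i(x)+\log|c|$. Principal component analysis (PCA) has degree two. Estimation of mixture proportions and the subproblem of KL-divergence nonnegative matrix factorization (KL-NMF) have degree zero.

At a solution $x^*$ we have $\nabla f(x^*)=\lambda^*x^*$. Let $\bar\lambda$ be the largest absolute eigenvalue of $\nabla^2f(x^*)$ on the orthogonal complement of $x^*$. The iteration $x\leftarrow\nabla f(x)/\|\nabla f(x)\|$, called SCI-PI, converges locally at a rate set by the eigen-gap $1-\bar\lambda/\lambda^*$ (Kim et al., 2019). With gap $\gamma$, halving its error takes about $n/\gamma$ component gradients.

For PCA, variance reduction (Johnson and Zhang, 2013) replaces this product by a sum of the form $n+\gamma^{-2}$ (Shamir, 2015; Kim and Klabjan, 2020). Kim et al. (2023) proposed S-SCI-PI to bring the same decoupling to (1). Its distinctive feature is that the stored gradients are rescaled by a factor that depends on $p$. The algorithm starts at a random point, but its linear convergence theorem needs a start near $x^*$, and in particular within $45^\circ$. We ask whether the speed-up survives without this condition.

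The answer depends on the rescaling factor. After normalization it equals $|u|^{p-1}$, where $u$ is the cosine between the current iterate and the snapshot at which the full gradient was computed. In high dimension, a random start is nearly orthogonal to the leading directions, so a productive epoch makes $u$ small. If $p<1$, the noise is then amplified. When this noise is itself nearly orthogonal to the snapshot, it keeps $u$ small and erases the component along $x^*$. Short epochs avoid the feedback, but they require many full gradients.

We know of no earlier lower bound for S-SCI-PI. Defazio and Bottou (2019) observed that a stale snapshot can defeat variance reduction in deep learning. Yin et al. (2023) responded by shrinking the coefficient of the control variate, and our cap follows that idea. Aguié et al. (2026) give examples showing that their noise conditions for the accelerated noisy power method are tight. In our examples the components are almost identical, and the harmful noise is produced by the rescaling.

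We prove three results. The two lower bounds assume $1/n\le\gamma\le1/4$, use a dimension polynomial in $n$, and concern parameters held fixed during the run.

- On a class of perturbed diagonal eigenvector problems, S-SCI-PI with $p\ge1$ has decoupled cost from any start not orthogonal to the solution. The same holds for every $p\ge0$ once the factor is capped (Theorem 2).
- For each $0\le p<1$, a single problem in this class costs $\Omega(n/\gamma)$ from most starts, for all parameters and all sequences of mini-batches (Theorem 6). The bound is tight up to a factor $\log n$.
- For each parameter choice, some KL-NMF subproblem in this class costs $\Omega(n/(\gamma\log n))$ from the uniform start, with probability at least $0.95$ (Theorem 9).

Section 2 recalls the algorithm. Section 3 gives the upper and lower bounds, and Section 4 treats KL-NMF. The proofs are in the appendix.

## 2 Algorithm

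Write $f_S=|S|^{-1}\sum_{i\in S}f_i$, and let $\nabla_k$ denote the $k$-th partial derivative. S-SCI-PI has a step size $\eta\in(0,1]$, a batch size $s$ and an epoch length $m$. An epoch computes $\nabla f(x_0)$ at its snapshot $x_0$. For $t=0,\dots,m-1$, it draws a uniform subset $S_t\subset[n]$ of size $s$ and sets

$$x_{t+1}=(1-\eta)x_t+\frac{\eta}{\|x_t\|^{p-2}}\Big[\nabla f_{S_t}(x_t)-\alpha_t\nabla(f_{S_t}-f)(x_0)\Big],\qquad \alpha_t=\frac{|x_t^Tx_0|^{p-1}}{\|x_0\|^{2(p-1)}}.$$

The next snapshot is $x_m$. This is Algorithm 1 of Kim et al. (2023).

Put $y_t=x_t/\|x_t\|$ and $u_t=y_t^Ty_0$. Gradients are positively homogeneous of degree $p-1$, so the update reads

$$x_{t+1}=(1-\eta)x_t+\eta\|x_t\|\Big[\nabla f_{S_t}(y_t)-\omega_t\nabla(f_{S_t}-f)(y_0)\Big],\qquad \omega_t=|u_t|^{p-1}. \tag{2}$$

We may therefore normalize every snapshot to unit length. Multiplying all $f_i$ by $b>0$ amounts to replacing $\eta$ by $b\eta/(1-\eta+b\eta)$. This is a bijection of $(0,1]$, so our lower bounds do not depend on the scaling of the objective.

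The *capped* algorithm uses $\omega_t=\min\{|u_t|^{p-1},2\}$. It agrees with S-SCI-PI whenever $p\ge1$ or $|u_t|\ge1/2$.

We charge $n$ for a snapshot and $s$ for an update, which counts component gradients up to a factor of two. A budget $B$ thus allows at most $B/n$ epochs and at most $B/s$ updates. Arithmetic is exact. If $p<1$ and $u_t=0$, the uncapped update is undefined and the run ends.

## 3 Convergence Analysis

Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $p$. In the lower bounds, $n$ is sufficiently large in terms of $p$. Logarithms are natural unless a base is shown.

Let $0<\gamma\le1/4$, and let $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1=1$ and $1-\gamma=a_2\ge a_k\ge1/2$ for $k\ge2$. The model objective is

$$F(x)=\tfrac1p(x^TAx)^{p/2}\quad(p>0),\qquad F(x)=\tfrac12\log x^TAx\quad(p=0). \tag{3}$$

For unit $y$ we have $\nabla F(y)=\rho(y)Ay$, where

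$$\rho(y)=(y^TAy)^{p/2-1}\ge\rho_{\min}:=\min\{1,2^{1-p/2}\}.$$

Hence SCI-PI on $F$ is ordinary power iteration for every $p$.

Let $\mathcal F_p(\gamma,\sigma)$ be the set of problems of degree $p$, smooth away from the origin, for which some such $A$ satisfies

$$|\nabla_k(f-F)(y)|\le\frac{\rho_{\min}\gamma}{200}|y_k|,\qquad |\nabla_k(f_i-f)(y)|\le\sigma|y_k| \tag{4}$$

for all $i$, $k$ and unit $y$.

By (4), $f$ strictly decreases along each quarter great circle leaving $e_1$, so $\pm e_1$ are its only local maxima. Moreover, $\lambda^*$ and $\bar\lambda$ are within $\gamma/200$ of $1$ and $1-\gamma$. The eigen-gap is exactly $\gamma$ in all our hard instances.

Let $\theta(x)\in[0,\pi/2]$ be the angle between $x$ and the line through $e_1$. We call an iterate *successful* if $\theta\le\pi/4$. Our lower bounds hold even for this weak requirement.

We begin with the case in which $\omega_t$ is bounded.

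**Lemma 1.** *Take a problem in $\mathcal F_p(\gamma,\sigma)$ with $\sigma>0$, and suppose that $p\ge1$ or that the algorithm is capped. Let $\eta=1$, $m=\lceil2/\gamma\rceil$ and $\theta(x_0)<\pi/2$. Then $\tan\theta(x_m)\le\frac12\tan\theta(x_0)$ with probability at least $1-2dm\exp(-cs\gamma/\sigma^2)$, and surely if $s=n$.*

Repeating the lemma gives a global bound in which $n$ and $\gamma$ are decoupled.

**Theorem 2.** *In the setting of Lemma 1, let $0<\epsilon<\tan\theta(x_0)$, let $\tau=\lceil\log_2(\tan\theta(x_0)/\epsilon)\rceil$, and take*

$$s=\min\big\{n,\ \lceil1+C\sigma^2\gamma^{-1}\log(2dm\tau n)\rceil\big\}.$$

*With probability at least $1-1/n$, we have $\tan\theta\le\epsilon$ after $\tau$ epochs. The cost is*

$$O\Big(\tau\big(n+\gamma^{-1}+\sigma^2\gamma^{-2}\log(2dm\tau n)\big)\Big).$$

*For every $p\ge0$, the choice $\eta=m=1$, which is SCI-PI, reaches the same accuracy at cost $O(\tau n/\gamma)$.*

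A uniformly random start has $\tan\theta(x_0)\le d$ with probability $1-O(d^{-1/2})$, and then $\tau=O(\log(2d/\epsilon))$.

For the lower bounds, we compare an epoch with its noiseless counterpart. Put $\rho_t=\rho(y_t)$, fix a reference value $a\in[1/2,1]$, and define

$$\mu_t(a)=1-\eta+\eta\rho_ta,\qquad M_t=\operatorname{diag}\Big(\frac{\mu_t(a_k)}{\mu_t(a)}\Big),\qquad \bar x_t=\frac{x_t}{\prod_{j<t}\mu_j(a)},\qquad \hat x_t=M_{t-1}\cdots M_0x_0 .$$

Then (2) becomes

$$\bar x_{t+1}=M_t\bar x_t+\frac{\eta\|\bar x_t\|}{\mu_t(a)}\Big[\nabla(f_{S_t}-F)(y_t)-\omega_t\nabla(f_{S_t}-f)(x_0)\Big]. \tag{5}$$

For $p<1$ we have $1\le\rho_t\le2$. Consequently $\mu_t(a)\ge1/2$, $\mu_t(1/2)\le1$, and

$$\frac{\mu_t(1)}{\mu_t(1-\gamma)}\le e^{3\gamma\eta},\qquad e^{\eta/5}\le1+\frac\eta4\le\frac{\mu_t(a')}{\mu_t(1/2)}\le\min\{2,e^{2\eta}\}\quad\text{for }\tfrac34\le a'\le1. \tag{6}$$

The next lemma says that small noise is harmless until the iterate turns away from the snapshot.

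**Lemma 3.** *Let $0\le p<1$, and suppose that $|\nabla_k(f_i-F)(y)|\le\sigma|y_k|$ for all $i$, $k$ and unit $y$. Let $R\ge1$. Suppose that $\|\hat x_j\|\le R$ and $\hat x_j^Tx_0\ge1/3$ for all $j<t$, and that $\epsilon_t:=220\,\sigma R^2\eta t\le1/8$. Then, for every $k$,*

$$|\bar x_{t,k}-\hat x_{t,k}|\le\epsilon_t\max\{|\hat x_{t,k}|,|x_{0,k}|\}.$$

We now construct the hard instance. Let $0\le p<1$ and $1/n\le\gamma\le1/4$. Put

$$D=\lceil n^{1+12/(1-p)}\rceil,\qquad \delta=\sqrt{n/D},$$

so that $\delta^{1-p}\le n^{-6}$. Split the variable as $x=(h,v,z,w)$, where $h\in\mathbb R$, $v,z\in\mathbb R^n$ and $w=(w',w'')\in\mathbb R^D\times\mathbb R^{3D}$. Let $A$ equal $1$ on $h$, $1-\gamma$ on $v$ and $z$, and $1/2$ on $w$.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[1/2,\infty)$. Define

$$\varphi(x)=\|w\|^p\;\chi\Big(1-\frac{\|w\|^2}{\|x\|^2}\Big)\,\chi\Big(\frac{\|w'\|^2}{\|w\|^2}\Big)\Big(\frac{\|w'\|^2+\|z\|^2}{\|w\|^2}-\frac14\Big),$$

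with $\varphi=0$ when $w=0$, and set

$$f_i=F+\zeta_i\varphi,\qquad \zeta_i=n^{-2}\big(\mathbf 1_{i=1}-1/n\big). \tag{7}$$

The $\zeta_i$ sum to zero, so $f=F$. Their mean $\zeta_S$ over a batch of size $s<n$ satisfies $n^{-4}\le|\zeta_S|\le n^{-2}$.

Away from the origin, $\varphi$ is a fixed smooth function of the five squared block norms. This gives three properties for unit vectors $y$.

- **(P1)** $\nabla_k\varphi(y)=G_k(y)y_k$, where $|G_k|\le C$ and $G_k$ is the same for all $k$ in a block. Hence (7) lies in $\mathcal F_p(\gamma,Cn^{-2})$.
- **(P2)** If $1-\|w\|^2\le1/3$, the $h$ and $v$ components of $\nabla\varphi(y)$ vanish.
- **(P3)** If $\|v\|\ge\|w\|$ or $\|w'\|\ge\|w''\|$, then $\nabla\varphi(y)=0$.

Let $\mathcal X$ be the set of unit vectors satisfying

$$\frac\delta3\le\|v\|,\|z\|\le\frac{2\delta}3,\qquad |h|\le n^{-1/4}\|v\|,\qquad \Big|\frac{\|w'\|^2}{\|w\|^2}-\frac14\Big|\le\delta. \tag{8}$$

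On $\mathcal X$ we have $\|(h,v,z)\|\le\delta$. Finally, let $t_*=\lceil5\eta^{-1}\log(6/\delta^2)\rceil$, and note that $\eta t_*\le C\log n$.

If the parameters are conservative, $h$ does not have time to overtake $v$.

**Lemma 4.** *Run S-SCI-PI on (7) from a point of $\mathcal X$. If $s=n$, or $\eta\le1/n$, or $m<4t_*$, then every iterate computed within the budget $cn/\gamma$ has $|h|<\|v\|$.*

For all other parameters, the feedback occurs in the first epoch. It leaves $h$ exponentially smaller than $z$, and only the gap $\gamma$ can reverse this.

**Lemma 5.** *Run S-SCI-PI on (7) from a point of $\mathcal X$. Suppose that $\gamma\le c$, $s<n$, $\eta>1/n$ and $m\ge4t_*$. Then no iterate of the first epoch is successful. If that epoch is completed, then*

$$|h_m|\le2^{-m}\|z_m\|\qquad\text{and}\qquad\|w_m'\|\ge\|w_m''\|.$$

The loss $2^{-m}$ is repaired by a factor of at most $e^{3\gamma m}$ per epoch. Recovery therefore takes $\Omega(1/\gamma)$ epochs, however long they are.

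**Theorem 6.** *Let $0\le p<1$, let $n$ be sufficiently large, and let $1/n\le\gamma\le1/4$. Problem (7) lies in $\mathcal F_p(\gamma,Cn^{-2})$ and has dimension at most $n^C$. The set $\mathcal X$ has uniform measure at least $1-Cn^{-1/2}$. For every start in $\mathcal X$, every fixed $(\eta,s,m)$ and every sequence of mini-batches, S-SCI-PI produces no successful iterate within the budget $cn/\gamma$.*

The instance does not depend on the parameters, so tuning them to it does not help. For example, take $\gamma=1/n$, $\sigma=Cn^{-2}$, polynomial dimension and a random start. With the best parameters, the worst-case cost is $O(n\log n)$ for $p\ge1$. For $p<1$, it lies between $cn^2$ and $Cn^2\log n$.

## 4 Application: KL-divergence NMF

Given a dictionary $W$ and a data column $V$, the KL-NMF subproblem minimizes $D_{KL}(V\|WH)$ over vectors $H\ge0$. Let $L$ be $W$ with its columns scaled to sum to one. The subproblem is equivalent to maximizing

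$$\sum_iV_i\log\sum_kL_{ik}x_k^2$$

on the unit sphere (Kim et al., 2023, Section 4). We show that almost the same lower bound holds for problems of this form.

Let $n$ be even and $J=n^8$. Write $x=(h,v,w)$ with $h\in\mathbb R$, $v\in\mathbb R^n$ and $w\in\mathbb R^{nJ}$. Let $A$ equal $1$, $1-\gamma$ and $1/2$ on these three blocks. Divide the coordinates of $w$ into groups $(j,+)$ and $(j,-)$ of size $J$, for $1\le j\le n/2$, with indicator vectors $\mathbf 1_{j,\pm}$. Put

$$E_j=\operatorname{diag}(\mathbf 1_{j,+}-\mathbf 1_{j,-}),\qquad \psi_j=\frac{\mathbf 1_{j,+}-\mathbf 1_{j,-}}{\sqrt{2J}},\qquad A_{j,\pm}=A\pm n^{-2}E_j.$$

Let $P$ be the orthogonal projection onto the orthogonal complement of the vectors $\psi_j$. It commutes with $A$.

For $0\le q\le n/2$, problem $\mathcal P_q$ has $n$ components $f_i(x)=\frac12\log x^TA_ix$. The matrices $A_i$ are the $q$ *perturbed pairs* $A_{j,\pm}$ with $j\le q$, together with $n-2q$ copies of $A$.

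All these problems are KL-NMF subproblems for one positive dictionary. Its rows are the diagonals of all $A_{j,\pm}$, then $n$ copies of the diagonal of $A$, and one further row that equalizes the column sums. The data column is the $0/1$ vector selecting the $n$ rows of $\mathcal P_q$. Mini-batches are drawn from its nonzero entries.

For unit $y$ we have $\nabla_kf_i(y)=(A_i)_{kk}\,y_k/y^TA_iy$, and hence

$$|\nabla_k(f_i-F)(y)|\le16n^{-2}|y_k|. \tag{9}$$

Thus $\mathcal P_q\in\mathcal F_0(\gamma,32n^{-2})$ for $\gamma\ge1/n$ and large $n$.

We start from the uniform positive vector, optionally followed by up to five multiplicative updates (Lee and Seung, 2001). Such an update multiplies $x_k^2$ by $\frac1n\sum_i(A_i)_{kk}/x^TA_ix$. The initial point is therefore the positive unit vector with

$$x_{0,k}^2\propto a_k^{\ell},\qquad \ell\in\{0,\dots,5\}. \tag{10}$$

Let $t_0=\lceil40\eta^{-1}\log n\rceil$. Each newly drawn pair injects noise along a new direction $\psi_j$, which is orthogonal to the snapshot. After time $t_0$, each such draw roughly squares $1/u_t$.

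**Lemma 7.** *Suppose that $s/\eta\le10^{-6}n/\log^2n$ and $m\ge2t_0$. Run S-SCI-PI from (10) on $\mathcal P_q$ with $q=\lceil\eta n/(2s)\rceil$, and take the reference value $a=1/2$. With probability at least $0.95$, the first epoch satisfies $P\bar x_t=\hat x_t$ for all $t\le2t_0$, and $\|Py_{2t_0}\|\le n^5e^{-n^4}$.*

A loss of this size cannot be repaired within our budget.

**Lemma 8.** *Suppose that $s/\eta\le n$, and run S-SCI-PI on $\mathcal P_q$ from (10). If an iterate of the first epoch satisfies $\|Py_t\|\le n^5e^{-n^4}$, then none of the next $10^{-6}n^2$ updates gives a successful iterate.*

**Theorem 9.** *Let $n$ be even and sufficiently large, and let $1/n\le\gamma\le1/4$. For every fixed $(\eta,s,m)$ there is a $q$ with the following property. With probability at least $0.95$, S-SCI-PI on the KL-NMF subproblem $\mathcal P_q$, started from (10), produces no successful iterate within the budget $cn/(\gamma\log n)$.*

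### 4.1 Related Algorithms

On every $\mathcal P_q$, the multiplicative update keeps $x_k^2$ proportional to a power of $a_k$. It succeeds at cost $O(n\gamma^{-1}\log n)$, and so does SCI-PI by Theorem 2. In the worst case over this family, S-SCI-PI therefore gains at most a factor $O(\log^2n)$ over either method. By Theorem 2, the capped algorithm succeeds on every $\mathcal P_q$ at cost $O(n\log n)$, with probability at least $1-1/n$.

### 4.2 Practical Considerations

Theorem 9 is narrower than Theorem 6. Its data column depends on the parameters, and its proof uses the exact balance of (10) between paired groups. Both constructions use a dimension much larger than $n$.

The experiments of Kim et al. (2023) also threshold negative entries of the variance-reduced gradient. That step is not part of their Algorithm 1 or their analysis, and our lower bounds do not cover it.

The cap requires no extra gradients. It is inactive when the iterate and the snapshot are both within $30^\circ$ of the solution, so it does not change the local behavior.

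## 5 Final Remarks

On the class $\mathcal F_p$, the local guarantee for S-SCI-PI extends to a random start with decoupled cost when $p\ge1$. When $0\le p<1$, no fixed choice of parameters gives such an extension, even for nearly identical components. Capping $|u_t|^{p-1}$ removes the obstruction on this class.

We have not determined the smallest dimension in which the lower bound holds. We also leave open whether Theorem 9 holds for a single data column and a random start.

## Appendix: Proofs

All statements about a run refer to the iterates that are defined.

### Proof of Lemma 1

Take $a=1$ in (5). Since $\eta=1$, we have $M_t=A$ and $\mu_t(1)=\rho_t$. By (4), a coordinate that vanishes at $x_0$ stays zero. For the other coordinates, put $r_{t,k}=\bar x_{t,k}/x_{0,k}$. Then

$$r_{t+1,k}=a_kr_{t,k}+b_{t,k}+e_{t,k},\qquad b_{t,k}=\frac{\|\bar x_t\|\,\nabla_k(f-F)(y_t)}{\rho_tx_{0,k}},$$

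where $e_{t,k}$ is the mean over $i\in S_t$ of

$$\frac{\|\bar x_t\|}{\rho_tx_{0,k}}\Big[\nabla_k(f_i-f)(y_t)-\omega_t\nabla_k(f_i-f)(x_0)\Big].$$

These $n$ numbers sum to zero.

Suppose that $\max_k|r_{t,k}|\le2$, so that $\|\bar x_t\|\le2$. By (4) and $\omega_t\le2$, we have $|b_{t,k}|\le\gamma/100$, and each of the $n$ numbers is at most $K=6\sigma/\rho_{\min}$ in absolute value. The mean $X$ of $s$ draws without replacement from such numbers satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2K^2/(2s)}$ (Hoeffding, 1963, Theorem 4 together with Hoeffding's lemma).

Replace all $e_{j,k}$ by zero from the first time $j$ at which $\max_k|r_{j,k}|>2$. Condition successively on the past, apply Chernoff's bound, and take a union bound. Outside an event of probability $2dm\exp(-cs\gamma/\sigma^2)$, we get

$$\Big|\sum_{j<t}a_k^{t-1-j}e_{j,k}\Big|\le0.07\qquad\text{for all }k\text{ and }t\le m.$$

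If $s=n$, these sums vanish.

Since $m\le3/\gamma$, the terms $b_{j,k}$ contribute at most $0.03$. By induction, the replacement never occurs and $|r_{t,k}-a_k^t|\le0.1$ for $t\le m$. Thus $r_{m,1}\ge0.9$, while $|r_{m,k}|\le e^{-2}+0.1<0.24$ for $k\ge2$. The tangent is at least halved. ∎

### Proof of Theorem 2

Apply Lemma 1 conditionally on each snapshot, and take a union bound over the $\tau$ epochs. The cost is $\tau(n+sm)$.

If $\eta=m=1$, an epoch maps $y$ to $\nabla f(y)$. By (4), it multiplies $\tan\theta$ by at most

$$\frac{1-\gamma+\gamma/200}{1-\gamma/200}\le1-\frac\gamma2 .$$

This gives the last claim. ∎

### Proof of Lemma 3

Put $Z_{j,k}=\max\{|\hat x_{j,k}|,|x_{0,k}|\}$. For each $k$, the entries $(M_j)_{kk}$ are positive, and they are either all at least one or all at most one. Hence

$$Z_{j+1,k}=\max\{(M_j)_{kk},1\}\,Z_{j,k},\qquad \hat x_{j,k}\,x_{0,k}\ge0.$$

The claim is trivial at time $0$. Suppose that it holds at time $j<t$. Then $|\bar x_{j,k}|\le\frac98Z_{j,k}$, so $\|\bar x_j\|\le3R$. Also

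$$\bar x_j^Tx_0\ge\tfrac78\,\hat x_j^Tx_0-\tfrac18\ge\tfrac16 .$$

Therefore $u_j>0$, and since $\omega_j\le1/u_j$,

$$\omega_j\|\bar x_j\|\le\frac{\|\bar x_j\|^2}{\bar x_j^Tx_0}\le54R^2 .$$

We have $|\nabla_k(f_S-f)(x_0)|\le2\sigma|x_{0,k}|$. Coordinate $k$ of the second term of (5) is thus bounded in absolute value by

$$2\eta\sigma\big(\tfrac98+108R^2\big)Z_{j,k}\le220\,\eta\sigma R^2Z_{j,k}.$$

Adding the propagated error $(M_j)_{kk}\,\epsilon_jZ_{j,k}$ gives at most $\epsilon_{j+1}Z_{j+1,k}$. ∎

### Proof of Lemma 4

Let $T$ be $\eta$ times the number of updates made within the budget. If $s=n$ or $\eta\le1/n$, then $T\le c/\gamma$. If $m<4t_*$, then $T\le4c\eta t_*/\gamma$. For small $c$, all three cases give $\gamma T\le(\log n)/100$. In particular, $T\le n\log n$.

We claim that $t$ updates within one epoch multiply $|h|/\|v\|$ by at most $e^{4\gamma\eta t}$.

Suppose first that the snapshot has $1-\|w\|^2\le1/3$. By (P2), the term containing $\omega_t$ affects neither $h$ nor $v$. By (P1), an update multiplies them by $\mu_t(1)+O(\eta n^{-2})$ and $\mu_t(1-\gamma)+O(\eta n^{-2})$, respectively. The claim follows from (6) and $\gamma\ge1/n$.

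Otherwise, apply Lemma 3 with $a=1-\gamma$ and $R=n^{0.03}$. Its hypotheses hold because

$$\|\hat x_j\|\le e^{3\gamma T}\le R,\qquad \hat x_j^Tx_0\ge1-\|w_0\|^2\ge\tfrac13,\qquad \epsilon_t\le Cn^{-1.94}\eta t\le\tfrac18 .$$

The ratio grows by at most $e^{3\gamma\eta t}(1+\epsilon_t)/(1-\epsilon_t)\le e^{4\gamma\eta t}$. This proves the claim.

By (8), the ratio is always at most $n^{-1/4}e^{4\gamma T}\le n^{-0.21}<1$. ∎

### Proof of Lemma 5

Use the reference value $a=1/2$, so that $M_t$ is the identity on $w$ and $\|M_t\|\le2$. Let $\xi=\nabla\varphi(x_0)$. Both cutoffs equal one near $x_0$. Differentiating and using (8), we get

$$\xi_h=0,\quad \xi_v=0,\quad \xi_z=(2+O(\delta))z_0,\quad \xi_{w'}=(\tfrac32+O(\delta))w_0',\quad \xi_{w''}=(-\tfrac12+O(\delta))w_0''.$$

It follows that

$$\|\xi_z\|\ge\tfrac\delta2,\qquad \tfrac12\le\|\xi_w\|\le1,\qquad \|\xi_{w'}\|-\|\xi_{w''}\|\ge0.3,\qquad |\xi_w^Tw_0|\le C\delta. \tag{11}$$

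Whenever $\nabla\varphi(y_t)=0$, recursion (5) reads

$$\bar x_{t+1}=M_t\bar x_t+\beta_t\xi,\qquad \beta_t=-\frac{\eta\,\zeta_{S_t}\,\omega_t\|\bar x_t\|}{\mu_t(1/2)}. \tag{12}$$

*Step 1: the initial phase.* By (6) and (8), $\|\hat v_{t_*}\|\ge2/\delta$. For $t\le t_*$ we have $\|\hat z_t\|\le2\|\hat v_t\|$. Since $\gamma\le c$, we also have $|\hat h_t|\le n^{-1/8}\|\hat v_t\|$.

Let $t_1\le t_*$ be the first time at which $\|\hat v_t\|\ge40$. Before that time, $\|\hat x_t\|\le200$ and $\hat x_t^Tx_0\ge1$. Lemma 3 applies with $\epsilon_{t_1}=O(n^{-2}\log n)$. Hence $\|\bar w_{t_1}\|\le2$, and for $t\le t_1$ the norms of $\bar h_t,\bar v_t$ are within a factor of two of those of $\hat h_t,\hat v_t$.

*Step 2: recursion (12) holds for all $t_1\le t<m$.* We use induction. If (12) holds at times $t_1,\dots,t-1$, then $\|\bar v_t\|\ge20$ and

$$\bar w_t=\bar w_{t_1}+b_t\xi_w,\qquad b_t=\sum_{t_1\le j<t}\beta_j.$$

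If $\|\bar w_t\|\le20$, then $\|\bar v_t\|\ge\|\bar w_t\|$. If $\|\bar w_t\|\ge20$, then $|b_t|\ge18$, and (11) gives

$$\|\bar w_t'\|-\|\bar w_t''\|\ge0.3|b_t|-4>0. \tag{13}$$

In either case, (P3) gives $\nabla\varphi(y_t)=0$, which completes the induction.

Since $\xi_h=0$ and $\xi_v=0$, the factor-of-two comparison from Step 1 persists throughout the epoch. In particular, $|h_t|<\|v_t\|$ for $t\le t_*$.

*Step 3: the feedback.* Let $t_*\le t<m$. Then $\|\bar x_t\|\ge\|\bar v_t\|\ge1/\delta$ and $|b_t|\le2(\|\bar x_t\|+2)$. By (11),

$$|\bar x_t^Tx_0|\le2+C\delta|b_t|+\delta\|\bar x_t\|\le C'\delta\|\bar x_t\|.$$

Thus $|u_t|\le C'\delta$. We have $\eta|\zeta_{S_t}|\ge n^{-5}$ and $\delta^{p-1}\ge n^6$. For large $n$, this yields

$$|\beta_t|\ge32\|\bar x_t\|,\qquad \|\bar x_{t+1}\|\ge\tfrac12|\beta_t|-2\|\bar x_t\|\ge\tfrac14|\beta_t|. \tag{14}$$

So $\|\bar x_t\|$ and $|\beta_t|$ both grow by a factor of at least eight per update. Since $|\bar h_t|$ at most doubles, no iterate of the epoch is successful.

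*Step 4: the last iterate.* By (11), (12) and (14),

$$\|\bar w_m\|\ge\tfrac12|\beta_{m-1}|-\|\bar x_{m-1}\|\ge15\|\bar x_{m-1}\|\ge20.$$

Hence (13) holds at $t=m$, and $\|w_m'\|\ge\|w_m''\|$.

Put $l=m-t_*$. Unrolling (12) gives

$$\bar z_m=\Pi\,\bar z_{t_*}+\xi_z\sum_{j=t_*}^{m-1}\Pi_j\beta_j,$$

with scalars $0<\Pi\le2^l$, $0<\Pi_j\le2^{m-1-j}$ and $\Pi_{m-1}=1$. By (14), the sum has absolute value at least

$$|\beta_{m-1}|\Big(1-\sum_{k\ge1}4^{-k}\Big)\ge2\cdot8^l\|\bar x_{t_*}\|.$$

Therefore $\|\bar z_m\|\ge(\delta8^l-2^l)\|\bar x_{t_*}\|$, whereas $|\bar h_m|\le2^l\|\bar x_{t_*}\|$.

Finally, $l\ge3m/4$ and $2^{m/2}\ge4^{t_*}\ge2/\delta$. These give $\delta4^l-1\ge2^m$, so $|h_m|\le2^{-m}\|z_m\|$. ∎

### Proof of Theorem 6

Generate a uniform unit vector by normalizing a standard Gaussian vector. By the inequalities of Markov and Chebyshev, with probability $1-O(n^{-1/2})$ its blocks before normalization satisfy

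$$h^2\le\tfrac14\sqrt n,\qquad \tfrac n2\le\|v\|^2,\|z\|^2\le\tfrac{3n}2,\qquad \big|\|w'\|^2-D\big|\le\delta D,\qquad \big|\|w''\|^2-3D\big|\le\delta D.$$

For large $n$, these bounds imply (8).

If $\gamma>c$, the budget is less than $n$, and no update is made. The initial point is not successful, so we may assume $\gamma\le c$.

Lemma 4 settles its range of parameters. In the remaining range, Lemma 5 covers the first epoch. The second snapshot has $\|w'\|\ge\|w''\|$. By (P3) and induction, every later update is noiseless and multiplies $w$ by a scalar, so this inequality persists.

By (6), each later epoch multiplies $|h|/\|z\|$ by at most $e^{3\gamma m}$. There are at most $c/\gamma$ epochs. The ratio therefore stays at most $2^{-m}e^{3cm}$, which is less than one for $c\le1/5$. ∎

### Proof of Lemma 7

Let $\delta_0=\|(h_0,v_0)\|$. From (10), we have $n^{-4}\le\delta_0\le6n^{-4}$, and every entry of $x_0$ is at least $n^{-5}$. Moreover,

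$$Px_0=x_0,\qquad x_0^TE_jx_0=0,\qquad E_jx_0=\nu\psi_j,\qquad \nu=\sqrt{2(1-\delta_0^2)/n}\ge n^{-1/2}.$$

Let $\varepsilon_j(S)=\mathbf 1_{(j,+)\in S}-\mathbf 1_{(j,-)\in S}$. Then

$$\nabla(f_S-f)(x_0)=\frac{\rho(x_0)\,\nu}{n^2s}\sum_j\varepsilon_j(S)\psi_j. \tag{15}$$

Put $\kappa=\frac12n^{-7/2}$. Since $s/\eta\le n$, we have $\eta\nu/(n^2s)\ge2\kappa$.

*Step 1: the sampling event.* Note that $q\le\min\{n/2,\eta n/s\}$ and $\eta t_0\le41\log n$. Count a draw of either row of a perturbed pair as a draw of that pair. The probability that some pair is drawn twice in the first $2t_0$ batches is at most

$$q\binom{2t_0s}{2}\Big(\frac2n\Big)^2\le\frac{8(\eta t_0)^2s}{\eta n}\le0.02.$$

Call a batch *active* if it contains a perturbed row. Batches are active independently, each with probability at least $1-(1-2q/n)^s\ge1-e^{-\eta}\ge\eta/2$. By Chernoff's bound, at least $10\log n$ of the batches $t_0,\dots,2t_0-1$ are active, except with probability $n^{-2}$.

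From now on, assume that no pair is drawn twice and that this many batches are active. This event has probability at least $0.95$.

*Step 2: an exact recursion.* We claim that for $t\le2t_0$, the vector $\bar x_t-\hat x_t$ lies in the span of the $\psi_j$ whose pairs were drawn before time $t$. Suppose this holds at time $t<2t_0$, and put

$$N_t=\|\bar x_t\|,\qquad U_t=\bar x_t^Tx_0=\hat x_t^Tx_0\ge1.$$

Any pair $j$ drawn at time $t$ is new, so $\bar x_t$ equals $x_0$ on its two groups. Hence $\bar x_t^TE_j\bar x_t=0$ and $E_j\bar x_t=\nu\psi_j$. By (5) and (15),

$$\bar x_{t+1}=M_t\bar x_t+\frac{\eta\nu}{n^2s\,\mu_t(1/2)}\Big(\rho_t-\rho(x_0)\frac{N_t^2}{U_t}\Big)\sum_j\varepsilon_j(S_t)\psi_j. \tag{16}$$

Since $M_t\psi_j=\psi_j$, this proves the claim. It also gives $P\bar x_t=\hat x_t$.

The two terms of (16) are orthogonal, and the diagonal entries of $M_t$ are at least one. Hence $N_t$ and $U_t$ are nondecreasing.

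*Step 3: repeated squaring.* Let $t_0\le t\le2t_0$ and $X_t=\|(\hat h_t,\hat v_t)\|$. By (6), $X_t\ge n^8\delta_0\ge1/\delta_0$. Consequently,

$$U_t\le1+\delta_0X_t\le2\delta_0N_t,\qquad\text{so}\qquad N_t/U_t\ge n^4/12.$$

At an active step, (16) therefore gives

$$N_{t+1}\ge2\kappa\big(N_t^2/U_t-2\big)\ge\kappa N_t^2/U_t.$$

Define $\Lambda_t=\log(\kappa N_t/U_{2t_0})$, which is nondecreasing. By (6), $U_{2t_0}\le e^{2\eta t_0}U_{t_0}\le n^{82}U_{t_0}$. Thus $\Lambda_{t_0}\ge-82\log n$. At each active step,

$$\Lambda_{t+1}-\Lambda_t\ge\log(\kappa N_t/U_t)\ge\max\big\{\tfrac13\log n,\ \Lambda_t\big\}.$$

After $250$ active steps, we have $\Lambda_t\ge1$. At least $6\log n$ active steps remain, and each at least doubles $\Lambda_t$. Hence $\Lambda_{2t_0}\ge n^4$, and $N_{2t_0}/U_{2t_0}\ge e^{n^4}$.

The vector $\hat x_t$ is nonnegative, so $\|\hat x_t\|\le\|\hat x_t\|_1\le n^5U_t$. It follows that $\|Py_{2t_0}\|\le n^5e^{-n^4}$. ∎

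### Proof of Lemma 8

We use (15) and $\kappa$ from the preceding proof. Put $\vartheta_t=\|Py_t\|$. We first show that, within the first epoch,

$$\vartheta_t\le n^{-5}\quad\Longrightarrow\quad\vartheta_{t+1}\le n^4\vartheta_t. \tag{17}$$

Since $Px_0=x_0$, we have $|u_t|\le\vartheta_t$. The update is

$$\frac{x_{t+1}}{\|x_t\|}=B_ty_t-\frac{\eta}{|u_t|}\nabla(f_{S_t}-f)(x_0),\qquad B_t=(1-\eta)I+\frac\eta s\sum_{i\in S_t}\frac{A_i}{y_t^TA_iy_t}.$$

The matrix $B_t$ is diagonal, with entries in $[1/4,4]$.

Suppose that some $\varepsilon_j(S_t)$ is nonzero. By (15), the second term has norm at least $2\kappa/\vartheta_t$, and $P$ annihilates it. Hence

$$\vartheta_{t+1}\le\frac4{2\kappa/\vartheta_t-4}\le\frac{4\vartheta_t}\kappa\le n^4\vartheta_t.$$

Otherwise the second term vanishes, and each pair appears in $S_t$ with both rows or with neither. Then

$$B_t=(1-\eta)I+c_0A+\sum_jc_jE_j,\qquad 0\le c_0\le3,$$

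where each $c_j$ is either zero or

$$\frac{\eta}{n^2s}\Big(\frac1{y_t^TA_{j,+}y_t}-\frac1{y_t^TA_{j,-}y_t}\Big).$$

The quadratic form of $E_j$ vanishes on the kernel of $P$. Thus $|c_j|\le|y_t^TE_jy_t|\le3\vartheta_t$. The $E_j$ have disjoint supports and $P$ commutes with $A$, so $\|PB_ty_t\|\le7\vartheta_t$. Since $\|B_ty_t\|\ge1/4$, we get $\vartheta_{t+1}\le28\vartheta_t$. This proves (17).

There are fewer than $n^2$ updates to consider. For those in the first epoch, (17) shows that the $(h,v)$ part of $y_t$ has norm at most

$$\vartheta_t\le n^{5+4n^2}e^{-n^4}\le e^{-n^3}.$$

Now consider a later epoch in which the $(h,v)$ part of the snapshot has norm $X\le2^{-n^2}$. With $a=1/2$, we have $\|\hat x_t\|\le1+2^tX\le2$ and $\hat x_t^Tx_0\ge1$. By (9), Lemma 3 applies with

$$\epsilon_t\le220\cdot16\cdot4\cdot10^{-6}\le\tfrac18.$$

For $t\ge1$, the $(h,v)$ part of $y_t$ then has norm at most $\frac97\,2^tX\le4^tX$. By induction over the epochs, this norm stays at most $4^{n^2}e^{-n^3}\le2^{-n^2}$. No iterate is successful. ∎

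### Proof of Theorem 9

Let $B=cn/(\gamma\log n)$ with $c=10^{-8}$. Initially $|h|/\|v\|\le3n^{-1/2}$. If $B<n$, no update is made, so we may assume $\gamma\le c/\log n$.

Suppose that $m<2t_0$ or $s/\eta>10^{-6}n/\log^2n$. Take $q=0$, so that all updates are noiseless. Let $T$ be $\eta$ times the number of updates within the budget. In the first case,

$$\gamma T\le2\gamma\eta t_0B/n\le82c.$$

In the second case,

$$\gamma T\le\gamma\eta B/s\le(\log n)/100.$$

By (6), $|h|/\|v\|\le3n^{-1/2}e^{3\gamma T}<1$ throughout.

Otherwise, take $q$ as in Lemma 7 and work on the event of that lemma. For $t\le2t_0$, the identity $P\bar x_t=\hat x_t$ and (6) give

$$|h_t|/\|v_t\|\le3n^{-1/2}e^{6\gamma\eta t_0}\le3n^{-1/2}e^{246c}<1.$$

Since $B\le10^{-6}n^2$, Lemma 8 covers all remaining updates within the budget. ∎
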